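# Possibilistic bases and classical bases: an almost polynomial gap in a fixed constraint language

Claude

*Autonomous unpublished manuscript*

## Abstract

A possibilistic base stratifies classical formulas by certainty. Once the formulas are drawn from a fixed constraint language, one may ask how much this stratification adds to the size of a base. We exhibit a relation of arity 5, on a domain of 16 values, for which it adds as much as it can. Every classical base on $n$ variables in this language is equivalent to at most $21n^2$ of its formulas. Yet, for every fixed $\varepsilon>0$, all large $n$ and every $L\le 2^{(\log n)^{1-\varepsilon}}$, some consistent base with $L$ certainty levels has $\Omega(Ln^2)$ formulas, none of them subsumed. The chain length of a constraint language can thus exceed its non-redundancy by a factor $2^{(\log n)^{1-o(1)}}$. The previously known factor was $2^{\Omega(\log^* n)}$. We deduce lower bounds for graphical representations, and a gap of the same form between weighted and unweighted sparsification.

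## 1 Introduction

Possibilistic logic [8] attaches certainty levels to classical formulas. A base is determined, up to equivalence, by its cuts, which are nested classical bases, and inference needs only a logarithmic number of satisfiability tests. Benferhat, Dubois, Garcia and Prade [3] give translations between such bases and directed possibilistic graphs. Before building a graph, they delete the *subsumed* formulas, namely those entailed by other formulas that are at least as certain. They do not bound what remains. We study whether a base without subsumed formulas is about as small as a classical base without redundant ones.

For a fixed constraint language, the two extremal sizes are the *chain length* and the *non-redundancy* of Bessiere, Carbonnel and Katsirelos [4]. Brakensiek and Guruswami [5] proved that these quantities determine, up to polylogarithmic factors, the sizes of weighted and of unweighted sparsifiers respectively. Their ratio therefore measures the cost of weights both for the minimum and for the product. Brakensiek, Guruswami and Putterman [6] recently showed that the ratio can be unbounded, with a lower bound of $2^{\Omega(\log^* n)}$. This leaves open whether it is always polylogarithmic. We show that it is not. Logarithms are in base 2.

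**Theorem 1:** There is a relation $P$ of arity 5, on a domain of 16 values, with the following properties.

(a) Every classical $P$-base on $n$ variables is equivalent to a subset of at most $21n^2$ of its formulas. A possibilistic $P$-base with $L$ levels and no subsumed formula has at most $21Ln^2$ formulas.

(b) For every $0<\varepsilon<1$, all sufficiently large $n$ and every integer $1\le L\le 2^{(\log n)^{1-\varepsilon}}$, there is a consistent possibilistic $P$-base on $n$ variables with $L$ levels, at least $Ln^2/1600$ formulas, and no subsumed formula.

Part (a) comes from counting paths: in a large base two paths have the same ends, and this makes a formula redundant. For part (b), we arrange that every such derivation uses a premise less certain than its conclusion. This requires a compact encoding of the order of the levels by intersections of subspaces.

Section 2 recalls the definitions and introduces $P$. Section 3 proves the upper bound. Section 4 encodes the comparison of integers by the rank of a matrix, and Section 5 turns this encoding into a base. Section 6 draws the consequences for graphs and for the product.

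## 2 Background

### 2.1. Possibilistic knowledge bases

Consider $n$ variables with a common finite domain. An interpretation $\omega$ gives a value to each of them. For a relation $P$ of arity $k$, a *$P$-formula* is an expression $P(X_1,\dots,X_k)$, where variables may be repeated. A classical $P$-base is a set of such formulas.

A possibilistic base $\Sigma$ is a finite set of pairs $(p\ \alpha)$, with $p$ a formula and $\alpha\in(0,1]$. Its *levels* are the distinct weights $\alpha$. Its $\alpha$-cut consists of the formulas of weight at least $\alpha$. It is consistent if some interpretation satisfies all its formulas. Combining the formulas by the minimum or by the product gives

$$\pi_\Sigma(\omega)=\min_{(p\ \alpha)\in\Sigma,\ \omega\not\models p}(1-\alpha),\qquad \pi^*_\Sigma(\omega)=\prod_{(p\ \alpha)\in\Sigma,\ \omega\not\models p}(1-\alpha),$$

both being 1 when nothing is falsified.

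### 2.2. Subsumed formulas

**Definition 1** ([3]): A pair $(p\ \alpha)\in\Sigma$ is *subsumed* if the other formulas of weight at least $\alpha$ entail $p$. Otherwise some interpretation satisfies these formulas and falsifies $p$. We call it a *witness* for $p$.

The non-redundancy $\mathrm{NRD}(P,n)$ is the largest size of a classical $P$-base in which no formula follows from the others. The chain length $\mathrm{CL}(P,n)$ is the largest length of a sequence of $P$-formulas in which no formula follows from its predecessors.

Sorting a base without subsumed formulas by decreasing weight gives such a sequence. Conversely, giving strictly decreasing weights to such a sequence yields a base without subsumed formulas. Hence $\mathrm{CL}(P,n)$ is exactly the largest size of such a base.

**Example 1:** Let $P$ be equality on a domain with at least two values. Each formula of a chain merges two classes of variables, and a spanning tree has no redundant formula. Both quantities equal $n-1$, so that levels cost nothing.

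### 2.3. The relation $P$

The domain is $\{0,1\}^4$. The five positions are called $C,S,R,B,Z$. We name the bits read at each position as follows, the remaining bits being ignored.

| Position | Bits |
|---|---|
| $C$ | $c_0,c_*$ |
| $S$ | $s_0,s_1,s_2,s_*$ |
| $R$ | $r_0,r_1,r_2,r_3$ |
| $B$ | $b_0,b_1,b_*$ |
| $Z$ | $z_1,z_2,z_3$ |

**Definition 2:** The relation $P$ is the conjunction of the following conditions:

$$(c_0\wedge s_0)=(s_0\wedge r_0)=(r_0\wedge b_0),\tag{1}$$

$$s_0\to r_1,\quad r_1\to b_1,\quad b_1\to r_2,\quad r_2\to s_1,\quad (s_1\wedge c_0)\to s_0,\tag{2}$$

$$(r_0\wedge\neg s_0)\to s_2,\quad s_2\to r_3,\quad (r_3\wedge b_0)\to r_0,\tag{3}$$

$$c_*=z_1,\quad s_*=z_2,\quad b_*=z_3,\tag{4}$$

$$\neg(s_0\wedge r_0\wedge z_1\wedge z_2\wedge z_3).\tag{5}$$

Setting every bit to 0 satisfies $P$, so every $P$-base is consistent. For a $P$-formula $e$, we write $C(e),\dots,Z(e)$ for its five variables.

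## 3. From a classical base to a small sub-base

Deleting redundant formulas one at a time preserves equivalence. We therefore fix a classical $P$-base $E$ without redundant formulas and bound its size. For $e\in E$, let $\omega_e$ falsify $e$ and satisfy the rest of $E$.

### 3.1. Setting aside the local conditions

A few formulas suffice to enforce (1)–(4) everywhere. This step is in the spirit of the conditional non-redundancy of [5].

**Proposition 1:** There is $E_0\subseteq E$, with $|E_0|\le 9n^2$, such that every model of $E_0$ satisfies (1)–(4) on every formula of $E$.

*Proof.* Each condition in (2)–(4) concerns one of the six pairs of positions $CS$, $SR$, $RB$, $CZ$, $SZ$, $BZ$. For each of them, and each pair of variables occurring there, keep one formula. This keeps at most $6n^2$ formulas.

On any formula, (1) equates three out of $3n^2$ Boolean quantities, indexed by a pair of positions and a pair of variables. Scan $E$, and keep a formula whenever its equalities merge two classes of these quantities. This keeps at most $3n^2$ more. ∎

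For $e\in E\setminus E_0$, the interpretation $\omega_e$ thus satisfies (1)–(4) everywhere, and violates (5) on $e$ only.

### 3.2. Counting paths

Form three bipartite graphs, each on two disjoint copies of the variables. Their edges join $Z(e)$ to $C(e)$, to $S(e)$ and to $B(e)$ respectively, for $e\in E\setminus E_0$. The *type* of $e$ is the triple of connected components containing its three edges. It is determined by $Z(e)$, so at most $n$ types occur.

Let $G$ be the set of formulas of a given type. Let $n_C,n_S,n_B$ count the $C$-, $S$- and $B$-vertices in the three components.

**Proposition 2:** $|G|\le 8n+4(n\,n_Cn_Sn_B)^{1/3}$.

*Proof.* Let $e\in G$. Under $\omega_e$, the bits $z_1,z_2,z_3$ equal 1 on $e$. By (4) and connectivity, they equal 1 on all of $G$. Conditions (1) and (5) then give:

(∗) Under $\omega_e$, the three conjunctions in (1) are true on $e$ and false on every other formula of $G$.

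Call a *path* a triple $(e_1,e_2,e_3)\in G^3$ such that

$$S(e_1)=S(e_2),\qquad R(e_2)=R(e_3),\qquad e_2\ne e_3.$$

We claim that a path is determined by its ends $C(e_1)$ and $B(e_3)$. Let $(e_1',e_2',e_3')$ be a path with the same ends.

First use $\omega_{e_1}$. The bit $s_0$ is true at $S(e_2)$. Apply the five implications of (2) to $e_2,e_3,e_3',e_2',e_1'$ in turn, using for the last one that $c_0$ is true at $C(e_1')=C(e_1)$. We find that $c_0\wedge s_0$ holds on $e_1'$. By (∗), $e_1'=e_1$, and hence $S(e_2')=S(e_2)$.

Next use $\omega_{e_3}$. On $e_2$ the bit $r_0$ is true, and $s_0$ is false by (∗). Apply the three implications of (3) to $e_2,e_2',e_3'$ in turn, using that $b_0$ is true at $B(e_3')=B(e_3)$. We find that $r_0\wedge b_0$ holds on $e_3'$, so $e_3'=e_3$.

Finally, $e_2$ and $e_2'$ now share their $S$- and $R$-variables. Applying (∗) to $\omega_{e_2}$ gives $e_2'=e_2$. This proves the claim, and there are at most $n_Cn_B$ paths.

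Suppose that $g=|G|>8n$. At most $g/4$ formulas of $G$ have an $S$-variable occurring fewer than $g/(4n_S)$ times at position $S$ in $G$. At most $g/4$ have an $R$-variable occurring fewer than $g/(4n)$ times at position $R$. Each of the other formulas is the middle of at least

$$\frac{g}{4n_S}\left(\frac{g}{4n}-1\right)\ge\frac{g^2}{32\,n\,n_S}$$

paths. Therefore $g^3\le 64\,n\,n_Cn_Sn_B$. ∎

*Proof of Theorem 1(a).* Summing over all triples of components gives $\sum n_Cn_Sn_B\le n^3$. As at most $n$ types occur, Hölder's inequality yields

$$|E\setminus E_0|\le 8n^2+4n^{1/3}\,n^{2/3}\,(n^3)^{1/3}=12n^2.$$

So $|E|\le21n^2$. In a base without subsumed formulas, the formulas of any one level form a classical base without redundant formulas. This gives the second assertion. ∎

## 4. Encoding comparisons into matrices

### 4.1. Matrix formulas

Let $x,y$ be integers with $0\le x,y<2^M$, written in binary with the most significant bit first.

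**Definition 3:** A *matrix formula* of order $w$ is an expression built by sums and products from *leaves*. Each leaf is a $w\times w$ matrix depending on at most one of $x$ and $y$. The *size* of the formula is $w$ times its number of leaves.

The aim of this section is the following result.

**Proposition 3:** For every $\varepsilon>0$ and $M\ge1$, there is a matrix formula over $\mathbb F_2$ of size $O_\varepsilon(M^{1+\varepsilon})$, whose order $w$ is a multiple of 16 greater than $32M$, and whose value $T(x,y)$ satisfies

$$\dim\ker T(x,y)\le w/16\ \text{ if }x<y,\qquad \operatorname{rank}T(x,y)\le w/16\ \text{ if }x\ge y.$$

**Example 2:** Put $T_{M+1}=0$ and $T_k=(1+x_k)y_kI+(1+x_k+y_k)T_{k+1}$, with matrices of order $48M$. Then $T_1=I$ if $x<y$, and $T_1=0$ otherwise. The size is $O(M^2)$. With Section 5, this already gives a gap of $2^{\Omega(\sqrt{\log n})}$.

To do better, we locate the first bit where $x$ and $y$ differ by hashing prefixes, as in [11]. Positions are added to registers whose initial content is arbitrary, as in [2, 7]. Related amortization results appear in [1, 12]. The additional requirement here is that the order be nearly linear in $M$.

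Fix an integer $v\ge1$ and a field $F$ of characteristic 2 with $f$ elements. Put

$$b=\lfloor (f-2)/v\rfloor,\qquad q=b^v,\qquad t=\lceil\log(16q)\rceil.$$

We take $f$ sufficiently large in terms of $v$. In particular, $b\ge\max(2,f/(2v))$, $t\le f-2$ and $v\log f\le f$. Adding leading zeros multiplies $M$ by at most $q$, so we assume $M=q^m$. Below, the exponent in $f^{O(1)}$ is an absolute constant.

We use the following identity, which is central in [7]. For a polynomial $g$ over $F$ of total degree at most $f-2$, and any vectors $h,\rho$,

$$g(h)=\sum_{\lambda\in F\setminus\{0\}}g(\lambda\rho+h).\tag{6}$$

Indeed, $\sum_{\lambda\ne0}\lambda^j$ is 1 for $j=0$ and 0 for $1\le j\le f-2$.

### 4.2. Routines

Let $\Omega$ be the set of *states*

$$(\rho_1,\dots,\rho_m,\zeta,\tau),\qquad \rho_\ell\in F^v,\quad \zeta\in\{1,\dots,48q\},\quad \tau\in F^{qt}.$$

A function $\varphi:\Omega\to F$ acts on $F^\Omega$ by pointwise multiplication, with diagonal matrix $D_\varphi$. A permutation $\sigma$ of $\Omega$ acts by $g\mapsto g\circ\sigma$, with matrix $J_\sigma$.

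A *routine* is a function or a permutation on $\Omega$ that depends on $(x,y)$. It has *cost* $c$ if its matrix is given by a matrix formula with at most $c$ leaves. For a permutation, we require this of the inverse as well. A routine computes a target routine *with error* $\eta$ if, for every $(x,y)$, the two differ on at most $\eta|\Omega|$ states. A bit $\beta(x,y)$ is viewed as a constant function on $\Omega$.

Routines can be combined as follows.

- A routine depending on at most one of $x,y$ has cost 1.
- Costs and errors add under sums and products of functions, and under composition of permutations. For errors, this holds because permutations preserve the uniform measure.
- If $\varphi$ and $\sigma$ have costs $c$ and $c'$, then $\varphi\circ\sigma$ has cost $c+2c'$, since $D_{\varphi\circ\sigma}=J_\sigma D_\varphi J_\sigma^{-1}$. The errors add.
- Let $\iota$ be a fixed involution, and let a $\{0,1\}$-valued $\varphi$ compute a bit $\beta$ with cost $c$ and error $\eta$. Then $\iota^\beta$ is computed with cost $2c+4$ and error $2\eta$.

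For the last rule, note that $\psi=\varphi\cdot(\varphi\circ\iota)$ is invariant under $\iota$. Applying $\iota$ exactly where $\psi=1$ is therefore an involution, with matrix $I+D_\psi(J_\iota+I)$.

The error on a bit can be reduced without enlarging $\Omega$, by the expander method of [10].

**Proposition 4:** There is an absolute constant $\gamma\ge1$ with the following property. If a bit is computed with cost $c$ and error $1/4$, then for $0<\eta\le1/2$ it is computed by a $\{0,1\}$-valued routine with cost $fc\,\eta^{-\gamma}$ and error $\eta$.

*Proof.* Raising the given function to the power $f-1$ yields a $\{0,1\}$-valued $\varphi$ with error $1/4$. Every sufficiently large finite set carries 32 permutations whose averaging operator has norm at most $1/2$ on real functions of mean zero [9]. This applies to $\Omega$, since $f$ is large.

Consider the $32^k$ functions $\varphi\circ\sigma$, where $\sigma$ runs over the $k$-fold products of these permutations. At a uniformly random state, the fraction of them that are wrong has mean at most $1/4$ and variance at most $4^{-k}$. By Chebyshev's inequality, their majority has error $16\cdot4^{-k}$. Take the least $k$ for which this is at most $\eta$. Majority has Boolean formulas of polynomial size [13], and conjunction and negation are expressed by a product and by adding 1. The cost is thus $fc\,\eta^{-O(1)}$. ∎

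### 4.3. Locating the first difference

Let $u_0=((x_k+y_k,\ y_k))_{k\le M}\in(F^2)^M$. Given $u_\ell$, with $\ell<m$, cut it into $q$ equal blocks. Let $u_{\ell+1}$ be the first block containing a pair with nonzero first component, or the last block if there is none. Then $u_m$ is a single pair. The product of its components is 1 if $x<y$, and 0 otherwise.

A *table of depth* $\ell$ is a family $A=(A_a)$ of $F$-linear maps

$$A_a:(F^2)^{q^{m-\ell}}\to F^{qt},$$

indexed by the *addresses* $a=(\rho_{\ell+1},\dots,\rho_m,\zeta)$. It does not depend on $x,y$. The permutation $\mathrm{Add}(A)$ adds $A_a(u_\ell)$ to $\tau$ and changes nothing else.

**Proposition 5:** There is an absolute constant $K$ such that, for every table $A$ of depth $\ell\le m$ and every $0<\eta\le1/2$, $\mathrm{Add}(A)$ is computed with cost $f^{K\ell}\eta^{-\gamma}$ and error $\eta$.

*Proof.* We use induction on $\ell$. The vector $u_0$ is the sum of a vector depending on $x$ and one depending on $y$. So depth 0 has cost 2 and no error. Assume the statement at depth $\ell$, and put $c=f^{K\ell}$. Step 1 is valid for every $\ell\le m$, and the other steps assume $\ell<m$.

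*Step 1: evaluating a polynomial.* Let $A$ have depth $\ell$, and let $g$ be a polynomial on $F^{qt}$ of degree at most $f-2$. By (6),

$$g(A_a(u_\ell))=\sum_{\lambda\ne0}g(\lambda\tau+A_a(u_\ell)).$$

Each summand is obtained by scaling $\tau$, applying $\mathrm{Add}(A)$, and evaluating $g$ on the last register. Use error $1/(16f)$ for $\mathrm{Add}(A)$. The left-hand side is then computed with cost $f^{O(1)}c$ and error $1/16$.

*Step 2: choosing hash functions.* Put $n'=q^{m-\ell}$. The number $N$ of addresses is at least $48qn'$. For each address $a$, choose independently a uniform binary $t\times n'$ matrix $H_a$.

For a nonzero binary vector $d$, the number of addresses with $H_ad=0$ has mean at most $\mu=N/(16q)$. By the Chernoff bound, it exceeds $2\mu$ with probability at most $e^{-\mu/3}\le e^{-n'}$. There are fewer than $2^{n'}$ such vectors. We can therefore fix the matrices so that each nonzero $d$ is sent to zero at no more than a fraction $1/(8q)$ of the addresses.

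*Step 3: adding the position of the selected block.* Let $p_1,\dots,p_q\in F^v$ be the points of a grid with $b$ values in each coordinate. Let $\delta$ be the index of the block $u_{\ell+1}$ within $u_\ell$.

Write $d_k$ for the vector of first components of $u_\ell$, with all blocks after the $k$-th set to zero. The tuple $(H_ad_1,\dots,H_ad_q)$ is the value on $u_\ell$ of a table of depth $\ell$. Put

$$g_0=1,\qquad g_k=\prod_{j=1}^t\bigl(1+(H_ad_k)_j\bigr).$$

Outside a fraction $1/8$ of the addresses, every $g_k$ is the indicator of $d_k=0$. The indicator of $\delta=k$ is then $g_{k-1}+g_k$ for $k<q$, and $g_{q-1}$ for $k=q$.

Expand $p_\delta$ in a basis of $F^v$ over $\mathbb F_2$. Each of its $v\log f\le f$ bits is a sum of these indicators, hence a polynomial of degree at most $t$ in the table value. Step 1 computes it with error $1/8+1/16<1/4$. Apply Proposition 4, and use the bit to control the involution adding the corresponding basis vector to $\rho_{\ell+1}$.

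Composing these involutions, we compute the permutation

$$\sigma:\ \rho_{\ell+1}\mapsto\rho_{\ell+1}+p_\delta$$

with any error $0<\eta\le1/2$, at cost $f^{O(1)}c\,\eta^{-\gamma}$.

*Step 4: reading the selected block.* For $u\in(F^2)^{n'}$, let $\hat u$ be the vector-valued Lagrange polynomial on the grid whose value at $p_k$ is the $k$-th block of $u$. It depends linearly on $u$ and has total degree at most $v(b-1)\le f-2$.

Given a table $A$ of depth $\ell+1$, define a table of depth $\ell$ by

$$A'_{(\rho,a)}(u)=A_a(\hat u(\rho)).$$

For $\lambda\ne0$, multiply $\rho_{\ell+1}$ by $\lambda$, apply $\sigma$, then $\mathrm{Add}(A')$, then $\sigma$ again, and divide $\rho_{\ell+1}$ by $\lambda$. As $\sigma$ is an involution, the only effect is to add $A_a(\hat u_\ell(\lambda\rho_{\ell+1}+p_\delta))$ to $\tau$. By (6), doing this for every $\lambda\neq0$ adds

$$A_a(\hat u_\ell(p_\delta))=A_a(u_{\ell+1}).$$

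This is $\mathrm{Add}(A)$. Compute each of the at most $3f$ occurrences of $\sigma$ and $\mathrm{Add}(A')$ with error $\eta/(3f)$. The total error is $\eta$ and the cost is $f^{O(1)}c\,\eta^{-\gamma}$. The exponent does not depend on $K$, so a large enough $K$ completes the induction. ∎

*Proof of Proposition 3.* Apply Step 1 at depth $m$, to the table $u\mapsto(u,0,\dots,0)$ and the product of the first two coordinates. We obtain a diagonal matrix whose diagonal entries, apart from a fraction $1/16$, equal 1 if $x<y$ and 0 otherwise.

For fixed $v$ and $f$, the formula has $O(f^{Km})$ leaves and order $|\Omega|=O(f^{vm})$. Choose $v>K/\varepsilon$. Since $q\ge(f/(2v))^v$, we have $f^{v+K}\le q^{1+\varepsilon}$ for large $f$. The size is then $O_\varepsilon(M^{1+\varepsilon})$.

Finally, view all matrices over $\mathbb F_2$. This multiplies orders and ranks by $\log f$. The new order is a multiple of 48 and is at least $48M$. ∎

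## 5. From the matrices to the possibilistic base

### 5.1. Constructing the subspaces

Three subspaces whose dimensions sum to more than the ambient dimension cannot be independent. The next proposition lets the order of two indices decide where the dependence lies.

**Proposition 6:** For every $\varepsilon>0$ there is a constant $C_\varepsilon$ with the following property. For all integers $M\ge1$ and $a\ge C_\varepsilon M^{1+\varepsilon}$, the space $\mathbb F_2^{3a}$ has subspaces $W$ and $U_i,V_i$ $(0\le i<2^M)$, all of dimension $a+M$, such that

$$U_i\cap V_j=0\quad\text{if }i<j,\tag{7}$$

$$(U_i+V_j)\cap W=0\quad\text{if }j\le i.\tag{8}$$

*Proof.* Apply the formula of Proposition 3 to a vector $\xi_0\in\mathbb F_2^w$. Give a name $\xi_1,\xi_2,\dots$ to the result of each multiplication by a leaf and of each addition. Each such *line* defines a vector as a linear function of earlier ones. Call it a $y$-line if it depends on $y$, and an $x$-line otherwise. Add a last line, counted as a $y$-line, which copies the result into $\xi_k$.

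The space of tuples $(\xi_0,\dots,\xi_k)$ has dimension $D=(k+1)w$, which is at most three times the size of the formula. Choose $C_\varepsilon$ so that $a\ge D$.

Let $X_i$ be the solution space of the $x$-lines for $x=i$, and $V_j$ that of the $y$-lines for $y=j$. The systems are triangular, so their codimensions do not depend on $i,j$ and sum to $kw$. The elements of $X_i\cap V_j$ are the correct computations. They are determined by $\xi_0$ and satisfy $\xi_k=T(i,j)\xi_0$.

Let $W^0$ consist of the tuples supported on $\xi_k$, and put $U_i^0=X_i\cap\{\xi_k=0\}$. No $x$-line mentions $\xi_k$, so $X_i=U_i^0\oplus W^0$. Hence

$$\dim U_i^0+\dim V_j+\dim W^0=2D-kw=D+w.$$

The space $U_i^0\cap V_j$ is isomorphic to $\ker T(i,j)$. Moreover, if $u+u'\in W^0$ with $u\in U_i^0$ and $u'\in V_j$, then $u'\in X_i\cap V_j$. The last component of $u+u'$ then lies in the image of $T(i,j)$. So each of the $4^M$ spaces

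$$U_i^0\cap V_j\quad(i<j),\qquad (U_i^0+V_j)\cap W^0\quad(j\le i)$$

has dimension at most $w/16$.

As $w>32M$, these spaces together contain fewer than $2^{w/8}$ vectors. A random linear map to $\mathbb F_2^{w/8}$ kills a given nonzero vector with probability $2^{-w/8}$. Some such map therefore has a kernel meeting all these spaces trivially. Within that kernel, choose $U_i\subseteq U_i^0$ and $W\subseteq W^0$, each of codimension $w/8$. This is possible since $\dim U_i^0\ge w=\dim W^0$. Now (7) and (8) hold, and the three dimensions sum to $D+3w/4$.

To equalize the dimensions, take three disjoint sets of new coordinates. Adjoin the span of the first to every $U_i$, of the second to every $V_j$, and of the third to $W$, so that each dimension becomes $a+M$. Conditions (7) and (8) persist. The ambient dimension is now $3(a+M)-3w/4\le3a$, and unused coordinates bring it to $3a$. ∎

### 5.2. Constructing the base

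Take these subspaces, an integer $L\le2^M$, and weights $1>\alpha_0>\dots>\alpha_{L-1}>0$. For $0\le i<L$, $u\in\mathbb F_2^{3a}$ and $\theta\in\{1,\dots,2^a\}^3$, put

$$p(i,u,\theta)=P\bigl(C_{i,\,u+W,\,\theta_1},\ S_{i,\,u+U_i,\,\theta_2},\ R_u,\ B_{i,\,u+V_i,\,\theta_3},\ Z_\theta\bigr).$$

The five families of variables are disjoint, and three of them are indexed by cosets. Each subspace has $2^{2a-M}$ cosets, so each family has at most $8^a$ members.

Let $\Sigma$ consist of all the pairs $(p(i,u,\theta)\ \ \alpha_i)$. It has $L\cdot64^a$ distinct formulas on at most $5\cdot8^a$ variables.

**Proposition 7:** No formula of $\Sigma$ is subsumed.

*Proof.* We give a witness for $p(k,u^\circ,\theta^\circ)$. Put $\Delta=u-u^\circ$, and set the bits of the variables of $p(i,u,\theta)$ as follows.

| Bit | Equals 1 exactly when |
|---|---|
| $c_0$ | $i=k$ and $\Delta\in W$ |
| $s_0$ | $i=k$ and $\Delta\in U_k$ |
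| $r_0$ | $\Delta=0$ |
| $b_0$ | $i=k$ and $\Delta\in V_k$ |
| $r_1$ | $\Delta\in U_k$ |
| $b_1$ | $\Delta\in U_k+V_i$ |
| $r_2$ | $\Delta\in U_k+V_j$ for some $j\le k$ |
| $s_1$ | $i\ne k$, or $\Delta\in U_k+V_j$ for some $j\le k$ |
| $s_2$ | $i<k$ and $\Delta\in U_i$ |
| $r_3$ | $\Delta\in U_j$ for some $j<k$ |
| $c_*,z_1$ | $\theta_1=\theta_1^\circ$ |
| $s_*,z_2$ | $\theta_2=\theta_2^\circ$ |
| $b_*,z_3$ | $\theta_3=\theta_3^\circ$ |

Each condition depends only on the indices of the variable carrying the bit, so this defines an interpretation. Consider a formula of weight at least $\alpha_k$, that is, one with $i\le k$.

By (8), $U_k\cap W=0$. Each conjunction in (1) is thus equivalent to "$i=k$ and $\Delta=0$", and (1) holds.

The first four implications of (2) can be read from the table, the third using $i\le k$. If $s_1\wedge c_0$ holds, then $i=k$ and $\Delta\in(U_k+V_j)\cap W$ for some $j\le k$. By (8), $\Delta=0$, so $s_0$ holds.

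If $r_0\wedge\neg s_0$ holds, then $\Delta=0$ and $i<k$, which gives $s_2$. Clearly $s_2$ implies $r_3$. If $r_3\wedge b_0$ holds, then $\Delta\in U_j\cap V_k$ for some $j<k$, and (7) gives $r_0$. So (3) holds.

Condition (4) holds by definition. Finally, (5) fails exactly when $(i,u,\theta)=(k,u^\circ,\theta^\circ)$. ∎

*Proof of Theorem 1(b).* Take the largest $a$ with $5\cdot8^a\le n$, and let $M=\max(1,\lceil\log L\rceil)$. Then $M^{1+\varepsilon}=O((\log n)^{1-\varepsilon^2})=o(a)$, so Proposition 6 applies for large $n$. As $8^a>n/40$, the base $\Sigma$ has at least $Ln^2/1600$ formulas. ∎

Taking $L=1$, and then $L$ as large as allowed for each $\varepsilon$, we obtain

$$\mathrm{NRD}(P,n)=\Theta(n^2),\qquad \mathrm{CL}(P,n)\ge n^2\,2^{(\log n)^{1-o(1)}}.$$

## 6. Graphs and product-based combination

By Theorem 1(a), any cut of a $P$-base can be described with $O(n^2\log n)$ bits. The next proposition shows that, in the worst case, no change of format saves more than a logarithmic factor over storing the cuts separately. It applies to min-based and product-based graphs, with or without auxiliary variables.

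**Proposition 8:** Let $n$ and $L$ be as in Theorem 1(b). In any exact representation of possibility distributions by binary strings, there is a $P$-base $\Sigma'$ on $n$ variables, with at most $L$ levels, for which $\pi_{\Sigma'}$ needs at least $Ln^2/1600$ bits.

*Proof.* Let $\Sigma'\subseteq\Sigma$, and let $\omega$ be the witness for $(p\ \alpha)\in\Sigma$. Then $\pi_{\Sigma'}(\omega)=1-\alpha$ if $(p\ \alpha)\in\Sigma'$, and $\pi_{\Sigma'}(\omega)>1-\alpha$ otherwise. So the $2^{|\Sigma|}$ sub-bases have distinct distributions, and there are fewer strings of length less than $|\Sigma|$. ∎

For the product, consider the kappa-function $\kappa_\Sigma=-\log\pi^*_\Sigma$. It sums the penalties $-\log(1-\alpha)$ of the falsified formulas.

The theorem of [5] states that, for a fixed relation and equal penalties, some reweighted subset of $\mathrm{NRD}(P,n)(\log n)^{O(1)}/\eta^2$ formulas preserves this sum within a factor $1\pm\eta$ on every interpretation. For our relation, $n^2(\log n)^{O(1)}/\eta^2$ formulas thus suffice. With unequal weights this fails, by the argument with geometric weights that links chains to sparsifiers in [5].

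**Proposition 9:** For every $0<\varepsilon<1$, every $\rho\ge1$ and all large $n$, there is a $P$-base $\Sigma$ on $n$ variables with the following property. Every base $\Sigma'$ of arbitrary formulas on these variables that satisfies $\kappa_\Sigma/\rho\le\kappa_{\Sigma'}\le\rho\,\kappa_\Sigma$ has $\Omega\bigl(n^2\,2^{(\log n)^{1-\varepsilon}}\bigr)$ formulas.

*Proof.* Take a chain $p_1,\dots,p_N$ with $N=\mathrm{CL}(P,n)$. Let $\omega_k$ falsify $p_k$ and satisfy its predecessors. Give $p_k$ the penalty $\Lambda^{N-k}$, where $\Lambda>2\rho^2N$. Then $\kappa_\Sigma(\omega_k)$ lies between $\Lambda^{N-k}$ and $2\Lambda^{N-k}$.

Suppose that $|\Sigma'|<N$. The largest penalty of a formula of $\Sigma'$ falsified by $\omega_k$ then lies in

$$\bigl[\Lambda^{N-k}/(\rho N),\ 2\rho\,\Lambda^{N-k}\bigr].$$

These $N$ intervals are disjoint, which is a contradiction. ∎

## 7. Conclusion

In the language of Definition 2, the largest base with $L$ levels and no subsumed formula is, up to a constant, $L$ times as large as the largest classical base with no redundant formula. This holds for up to $2^{(\log n)^{1-\varepsilon}}$ levels. Certainty levels, which cost a logarithmic factor in inference, can thus cost an almost polynomial factor in size. Likewise, weighted and unweighted sparsifiers need not be within polylogarithmic factors of each other.

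Our variables have 16 values, and we do not obtain the separation for binary ones. Nor do we obtain a factor $n^\delta$ with $\delta>0$. By Section 5, such a factor would follow, for the same relation, from matrix formulas of size $O(M)$ in Proposition 3.

## References

[1] B. Applebaum, B. Arkis, P. Raykov, P. N. Vasudevan. Conditional disclosure of secrets: amplification, closure, amortization, lower-bounds, and separations. *CRYPTO*, 2017.

[2] M. Ben-Or, R. Cleve. Computing algebraic formulas using a constant number of registers. *SIAM Journal on Computing* 21, 1992.

[3] S. Benferhat, D. Dubois, L. Garcia, H. Prade. Possibilistic logic bases and possibilistic graphs. *UAI*, 1999.

[4] C. Bessiere, C. Carbonnel, G. Katsirelos. Chain length and CSPs learnable with few queries. *AAAI*, 2020.

[5] J. Brakensiek, V. Guruswami. Redundancy is all you need. *STOC*, 2025.

[6] J. Brakensiek, V. Guruswami, A. Putterman. Separating non-redundancy and chain length. arXiv:2609.17914, 2026.

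[7] J. Cook, I. Mertz. Tree evaluation is in space $O(\log n\cdot\log\log n)$. *STOC*, 2024.

[8] D. Dubois, J. Lang, H. Prade. Possibilistic logic. In *Handbook of Logic in Artificial Intelligence and Logic Programming*, vol. 3. Oxford University Press, 1994.

[9] J. Friedman. A proof of Alon's second eigenvalue conjecture and related problems. *Memoirs of the AMS* 195, 2008.

[10] R. Karp, N. Pippenger, M. Sipser. A time-randomness tradeoff. *AMS Conference on Probabilistic Computational Complexity*, 1985.

[11] N. Nisan. The communication complexity of threshold gates. In *Combinatorics, Paul Erdős is Eighty*, vol. 1, 1993.

[12] A. Potechin. A note on amortized branching program complexity. *CCC*, 2017.

[13] L. G. Valiant. Short monotone formulae for the majority function. *Journal of Algorithms* 5, 1984.
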